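# Low-Rank Tensors Have Small Trace Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tensor trace norm serves in learning as a convex surrogate for CP rank. This presumes that a tensor of low rank has small trace norm. However, for order $K$ and rank $r$, the standard bound on the ratio of trace norm to Frobenius norm is $r^{(K-1)/2}$. Over the complex numbers we prove the bound $r^{\lceil\log_2K\rceil}$, in all dimensions and with no assumption on the factors. More generally, the ratio is at most the product of the ranks of any unfoldings that together separate every pair of modes. We also prove the complex bound $r^{O(\log r)}$ at every order. Over the reals these bounds hold with an extra factor $2^{K/2}$. Among real tensors whose unfoldings all have rank at most $R$, the largest ratio is $\exp\Theta(K+\log K\log R)$ for all $K,R\ge2$. As a consequence, guarantees for trace norm learning become guarantees against every tensor of low CP rank.

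## 1 Introduction

Low-rank matrix learning rests on a simple inequality: a matrix $W$ of rank $r$ satisfies $\|W\|_{\rm tr}\le\sqrt r\,\|W\|_{\sf F}$. Any method that competes with a trace norm ball therefore competes with all low-rank matrices.

For tensors, many methods penalize the trace norms of matrix unfoldings [3–5]. Yu, Cheng and Zhang [1] argued that this can miss the structure of low CP rank [2]. Following [6, 7], they penalized the tensor trace norm itself, and they gave an approximation algorithm for the resulting problem. Their guarantee concerns the relaxed objective. To carry it back to rank, one needs the tensor version of the inequality above.

However, the matrix proof breaks down. The terms of a shortest CP decomposition need not be orthogonal, and they can be arbitrarily large while their sum stays bounded [8]. The general bound in the literature restricts an order-$K$ tensor of rank $r$ to an $r\times\cdots\times r$ core and gives

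$$\|\mathcal W\|_{\rm tr}\le r^{(K-1)/2}\|\mathcal W\|_{\sf F}; \tag{1}$$

see [9–11]. For arbitrary cores this exponent is optimal [11]. Thus (1) makes no use of CP rank beyond the ranks of the single modes. It says nothing new once $r$ exceeds the mode dimensions, which is the regime that motivated [1]. A sharp bound on the related ratio of spectral to Frobenius norm is known for real tensors of rank two [12]. Norms of different unfoldings were compared in [13], with losses that depend on the dimensions.

Our main contribution is to replace the exponent $(K-1)/2$ by $\lceil\log_2K\rceil$ over the complex numbers. This improves (1) for $K=8$ and for all $K\ge10$. The proof uses only $\lceil\log_2K\rceil$ crossing unfoldings, and we show that logarithmic growth is unavoidable for any bound in terms of unfolding ranks. For complex CP rank we also remove the dependence on $K$, at the price of an exponent $O(\log r)$. Over the reals both bounds lose a factor $2^{K/2}$.

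The proof passes from the Frobenius norm to the trace norm through a chain of intermediate norms, paying the square root of one unfolding rank at each link. One ingredient is the multiplicativity of the spectral norm when a tensor is paired with its conjugate. This phenomenon is the subject of the recent paper [14], and we claim no novelty for it. We need a version for families of tensors, which we prove in the appendix. The new steps are a refinement lemma for low-rank unfoldings and the use of that lemma in *two* sweeps over the same unfoldings.

We note that the results are structural. They do not make the trace norm tractable, and they do not determine the best exponent in terms of CP rank.

## 2 CP Rank, Unfoldings and the Trace Norm

A tensor of order $K$ is an element of $H_1\otimes\cdots\otimes H_K$, where $H_k=\mathbb C^{I_k}$. Inner products are conjugate-linear in the first argument. The CP rank is the least number of terms $u_1\otimes\cdots\otimes u_K$ that sum to the tensor. A limit of tensors of rank at most $r$ has *border rank* at most $r$. The spectral norm and its dual, the trace norm, are

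$$\|\mathcal Z\|_{\rm sp}=\max_{\|u_k\|\le1}|\langle u_1\otimes\cdots\otimes u_K,\mathcal Z\rangle|,\qquad \|\mathcal W\|_{\rm tr}=\max_{\|\mathcal Z\|_{\rm sp}\le1}|\langle\mathcal W,\mathcal Z\rangle|.$$

Equivalently, $\|\mathcal W\|_{\rm tr}$ is the least sum of the Frobenius norms of the terms in a decomposition into rank-one tensors [10]. For matrices, $\|\cdot\|_p$ denotes the Schatten norm.

For $S\subseteq[K]$, the unfolding $\mathcal W_{(S)}$ is the matrix whose rows are indexed by the modes in $S$ and whose columns are indexed by the other modes. Its rank is at most the border rank of $\mathcal W$. Sets $S_1,\dots,S_L$ *separate the modes* if, for every two distinct modes, some $S_i$ contains exactly one of them. Binary digits give such sets with $L=\lceil\log_2K\rceil$.

**Theorem 1** *Let $S_1,\dots,S_L$ separate the modes of a complex tensor $\mathcal W$, and let $R_i=\operatorname{rank}\mathcal W_{(S_i)}$. Then*

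$$\|\mathcal W\|_{\rm tr}\le R_1\cdots R_L\,\|\mathcal W\|_{\sf F}.$$

*In particular, if $\mathcal W$ has order $K$ and border rank at most $r$, then $\|\mathcal W\|_{\rm tr}\le r^{\lceil\log_2K\rceil}\|\mathcal W\|_{\sf F}$.*

**Theorem 2** *There is an absolute constant $C$ such that every complex tensor of border rank at most $r$, of any order, satisfies $\|\mathcal W\|_{\rm tr}\le r^{C\log r}\|\mathcal W\|_{\sf F}$.*

Since $\|\mathcal W\|_{\sf F}^2\le\|\mathcal W\|_{\rm tr}\|\mathcal W\|_{\rm sp}$, the same factors bound $\|\mathcal W\|_{\sf F}/\|\mathcal W\|_{\rm sp}$.

For real tensors, write $\|\cdot\|_{{\rm sp},\mathbb R}$ and $\|\cdot\|_{{\rm tr},\mathbb R}$ for the norms defined with real scalars. A complex unit vector $u+iv$ has $\|u\|+\|v\|\le\sqrt2$. Expanding a complex decomposition and taking real parts therefore gives

$$\|\mathcal W\|_{\rm tr}\le\|\mathcal W\|_{{\rm tr},\mathbb R}\le2^{K/2}\|\mathcal W\|_{\rm tr}. \tag{2}$$

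Let $\Gamma_{\mathbb F}(K,R)$ be the supremum of the ratio of trace norm over $\mathbb F$ to Frobenius norm. It is taken over nonzero order-$K$ tensors over $\mathbb F$, of any dimensions, all of whose unfoldings have rank at most $R$.

**Theorem 3** *For all integers $K,R\ge2$, with absolute implied constants,*

$$\log\Gamma_{\mathbb R}(K,R)=\Theta(K+\log K\log R).$$

*If $R\ge2^K$, then also $\log\Gamma_{\mathbb C}(K,R)=\Theta(\log K\log R)$.*

We will use Banach's theorem [10, 17]: a symmetric multilinear form on a finite-dimensional real or complex Hilbert space attains its maximum modulus over unit vectors with all arguments equal.

## 3 From Unfolding Ranks to the Trace Norm

**An Auxiliary Norm** A *family* $\mathbf T=(\mathcal T_s)$ is a finite list of tensors of the same size, say of order $b$. A single tensor is a family with one member. Operators act on each member, and $\|\mathbf T\|_{\sf F}^2=\sum_s\|\mathcal T_s\|_{\sf F}^2$. Define

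$$\nu(\mathbf T)=\max\{\|(a_1\otimes\cdots\otimes a_b)\mathbf T\|_{\sf F}:\ \|a_k\|_4\le1\}.$$

Only $a_k^*a_k$ matters, so the matrices $a_k$ may be square or rectangular. Taking them to be rank-one projections shows $\|\mathcal T\|_{\rm sp}\le\nu(\mathcal T)$.

For tensors of order $b$ with modes $H_k$ and $H_k'$, the Kronecker product $\mathcal X\boxtimes\mathcal Y$ is their outer product, regarded as a tensor of order $b$ with modes $H_k\otimes H_k'$. For two families with the same index set, put $\mathbf X*\mathbf Y=\sum_s\mathcal X_s\boxtimes\mathcal Y_s$.

**Lemma 4** $\ \nu(\mathbf X*\mathbf Y)\le\nu(\mathbf X)\,\nu(\mathbf Y)$.

This is the multiplicativity mentioned in the introduction. Its proof is in the appendix.

**Norms Indexed by Partitions** Let $\mathcal P$ be a partition of a set of modes, and let $q\in\{4,\infty\}$. Let $\mathcal G_q(\mathcal P)$ consist of the operators

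$$\Big(\bigotimes_{B\in\mathcal P}b_B\Big)\Big(\bigotimes_ka_k\Big),\qquad\|b_B\|_4\le1,\quad\|a_k\|_q\le1,$$

where $a_k$ acts on $H_k$ and $b_B$ acts on $\bigotimes_{k\in B}H_k$. When $\mathcal P$ partitions $[K]$, define

$$\|\mathcal Z\|_{q,\mathcal P}=\max_{g\in\mathcal G_q(\mathcal P)}\|g\mathcal Z\|_{\sf F},$$

and let $\|\cdot\|^*_{q,\mathcal P}$ be the dual norm. The next lemma says that one low-rank unfolding lets us split all blocks of $\mathcal P$ at once, at a cost that does not depend on the number of blocks.

**Lemma 5** *Let $\operatorname{rank}\mathcal W_{(S)}=R\ge1$. Let $\mathcal P'$ consist of the nonempty sets $B\cap S$ and $B\setminus S$ for $B\in\mathcal P$. Then*

$$\|\mathcal W\|^*_{q,\mathcal P'}\le\sqrt R\,\|\mathcal W\|^*_{q,\mathcal P}.$$

*Proof.* Let $\mathcal G$ and $\mathcal H$ be the sets $\mathcal G_q$ for the restrictions of $\mathcal P'$ to $S$ and to $S^c$. Then $\mathcal G_q(\mathcal P')=\{g\otimes h:g\in\mathcal G,\ h\in\mathcal H\}$. The compact convex set $\Omega=\operatorname{conv}\{g^*g:g\in\mathcal G\}$ contains $cI$ for some $c>0$. Fix $0<\delta<1$ and put $\Omega_\delta=(1-\delta)\Omega+\delta cI\subseteq\Omega$.

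Let the $R$ columns of $U$ be a basis of the column space of $\mathcal W_{(S)}$. As in the theory of optimal designs [15], choose $\omega\in\Omega_\delta$ to minimize $\log\det(U^*\omega^{-1}U)$. Changing the basis only adds a constant to this function, so we may assume $U^*\omega^{-1}U=I$. Then $\omega^{-1/2}U$ is an isometry. With $X=\omega^{-1}U$ we obtain

$$U^*X=I,\qquad UU^*\preceq\omega. \tag{3}$$

For $\omega'\in\Omega_\delta$, the derivative of the objective in the direction $\omega'-\omega$ is $R-\operatorname{tr}(X^*\omega'X)$, and it is nonnegative. Hence

$$\|gX\|_{\sf F}^2\le R/(1-\delta)\qquad\text{for all }g\in\mathcal G. \tag{4}$$

Now let $\|\mathcal Z\|_{q,\mathcal P'}\le1$. Define $\tilde{\mathcal Z}$ by $\tilde{\mathcal Z}_{(S)}=XU^*\mathcal Z_{(S)}$. Since $\mathcal W_{(S)}=UM$ for some matrix $M$, (3) gives $\langle\mathcal W,\tilde{\mathcal Z}\rangle=\langle\mathcal W,\mathcal Z\rangle$.

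Write $\tilde{\mathcal Z}=\sum_{s=1}^R\mathcal X_s\otimes\mathcal Y_s$, where the $\mathcal X_s$ are the columns of $X$ and the $\mathcal Y_s$ are the rows of $U^*\mathcal Z_{(S)}$. For $h\in\mathcal H$, (3) and $\omega\in\Omega$ give

$$\sum_s\|h\mathcal Y_s\|_{\sf F}^2=\langle\mathcal Z,(UU^*\otimes h^*h)\mathcal Z\rangle\le\langle\mathcal Z,(\omega\otimes h^*h)\mathcal Z\rangle\le1. \tag{5}$$

Fix matrices $a_k$ with $\|a_k\|_q\le1$, and write $\bigotimes_ka_k=a_S\otimes a_{S^c}$. Regard $\mathbf X=(a_S\mathcal X_s)$ and $\mathbf Y=(a_{S^c}\mathcal Y_s)$ as families with one mode for each $B\in\mathcal P$. These modes are $B\cap S$ and $B\setminus S$ respectively, and an empty set gives a mode of dimension one. By (4) and (5), $\nu(\mathbf X)^2\le R/(1-\delta)$ and $\nu(\mathbf Y)\le1$.

The tensor $\mathbf X*\mathbf Y$ is $(\bigotimes_ka_k)\tilde{\mathcal Z}$ with its modes grouped by $\mathcal P$. Applying Lemma 4 and maximizing over the $a_k$ gives $\|\tilde{\mathcal Z}\|_{q,\mathcal P}^2\le R/(1-\delta)$. Therefore

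$$|\langle\mathcal W,\mathcal Z\rangle|=|\langle\mathcal W,\tilde{\mathcal Z}\rangle|\le\sqrt{R/(1-\delta)}\;\|\mathcal W\|^*_{q,\mathcal P}.$$

Maximize over $\mathcal Z$ and let $\delta\to0$. ∎

**Two Sweeps** We now prove Theorem 1. Assume $\mathcal W\ne0$. Start from the partition $\mathcal P_0$ with one block and split it by $S_1,\dots,S_L$ in turn. This ends at the partition $\mathcal P_L$ into singletons. Lemma 5 gives

$$\|\mathcal W\|^*_{q,\mathcal P_L}\le\sqrt{R_1\cdots R_L}\;\|\mathcal W\|^*_{q,\mathcal P_0}\qquad\text{for }q=\infty\text{ and }q=4. \tag{6}$$

The four endpoint norms satisfy

$$\|\mathcal Z\|_{\infty,\mathcal P_0}=\|\mathcal Z\|_{\sf F},\qquad\|\mathcal Z\|_{\infty,\mathcal P_L}=\nu(\mathcal Z)=\|\mathcal Z\|_{4,\mathcal P_0},\qquad\|\mathcal Z\|_{4,\mathcal P_L}\le\|\mathcal Z\|_{\rm sp}.$$

The equalities follow from $\max_{\|b\|_4\le1}\|bz\|=\|z\|$ and $\|ba\|_4\le\|b\|_4\|a\|_\infty$. For the inequality, Hölder's inequality shows that $c_k=b_ka_k$ has $\|c_k\|_2\le1$. Hence $\bigotimes_kc_k^*c_k$ is a nonnegative combination, of total weight at most one, of projections onto rank-one tensors.

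So the second sweep starts where the first one ends, and (6) yields

$$\|\mathcal W\|_{\rm tr}\le\|\mathcal W\|^*_{4,\mathcal P_L}\le\sqrt{R_1\cdots R_L}\;\|\mathcal W\|^*_{\infty,\mathcal P_L}\le R_1\cdots R_L\,\|\mathcal W\|_{\sf F}.\qquad∎$$

## 4 Removing the Dependence on the Order

We prove Theorem 2 by reducing to tensors of order polynomial in $r$. The case $r=1$ is trivial, so let $r\ge2$. By continuity we may assume

$$\mathcal W=\sum_{j=1}^rc_j\bigotimes_{k=1}^Ku_{jk},$$

where the $u_{jk}$ are unit vectors and no inner product $\langle u_{ik},u_{jk}\rangle$ vanishes. Put $p_{jk}=u_{jk}u_{jk}^*$ and

$$w_k(i,j)=1-|\langle u_{ik},u_{jk}\rangle|^2=\|p_{ik}-p_{jk}\|_\infty^2=\tfrac12\|p_{ik}-p_{jk}\|_2^2.$$

Then $d(i,j)=(\sum_kw_k(i,j))^{1/2}$ satisfies the triangle inequality.

Given disjoint sets of modes $B_j$, let $P_j$ act as $p_{jk}$ on each $k\in B_j$ and as the identity on the other modes. These projections commute, and $P_j$ fixes the $j$-th term. If $\mathcal W_C$ is the sum of the terms with $j\in C$, it follows that

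$$\prod_{j\in C}(I-P_j)\,\mathcal W_C=0. \tag{7}$$

**Separating Distant Terms** Join $i$ and $j$ when $d(i,j)^2<8r^3$. Let $C$ and $C'$ be distinct connected components of this graph. Give each mode an independent uniform label in $[r]^2$. Define $P_i$ for $i\in C$ using the modes with first label $i$. Define $P_j'$ for $j\in C'$ using the modes with second label $j$. Then

$$\mathbb E\|P_iP_j'\|_\infty^2=\prod_k\big(1-w_k(i,j)/r^2\big)\le e^{-8r}.$$

Telescoping (7) gives $\mathcal W_C=\sum_{i\in C}P_i\mathcal X_i$ with $\|\mathcal X_i\|_{\sf F}\le\|\mathcal W_C\|_{\sf F}$, and likewise for $C'$. Hence

$$|\langle\mathcal W_C,\mathcal W_{C'}\rangle|\le r^2e^{-4r}\|\mathcal W_C\|_{\sf F}\|\mathcal W_{C'}\|_{\sf F}\le\tfrac1{2r}\|\mathcal W_C\|_{\sf F}\|\mathcal W_{C'}\|_{\sf F}.$$

There are at most $r$ components, so expanding $\|\mathcal W\|_{\sf F}^2$ gives $\sum_C\|\mathcal W_C\|_{\sf F}\le\sqrt{2r}\,\|\mathcal W\|_{\sf F}$. It therefore suffices to treat one component. After padding it with repeated terms of coefficient zero, we may assume $d(1,j)^2\le8r^5$ for all $j\in[r]$.

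**Discarding High Weights** Put $x_k=u_{1k}$ and split $H_k=\mathbb Cx_k\oplus x_k^\perp$. Let $\mathcal W_m$ be the component of $\mathcal W$ of *weight* $m$, meaning that exactly $m$ modes lie in $x_k^\perp$. The operator $D_z=\bigotimes_k(p_{1k}+z(I-p_{1k}))$ satisfies $D_z\mathcal W=\sum_mz^m\mathcal W_m$, and it preserves the trace norm when $|z|=1$. Cauchy's formula gives

$$\|\mathcal W_m\|_{\rm tr}\le\lambda^{-m}\|D_\lambda\mathcal W\|_{\rm tr}\qquad(\lambda>0).$$

We take $\lambda^2=1+1/(2r)$, so that $\lambda\ge e^{1/(6r)}$.

Assign each mode independently and uniformly to one of $B_1,\dots,B_r$, and average (7) with $C=[r]$. This gives

$$\mathcal W=\sum_{\emptyset\ne J\subseteq[r]}(-1)^{|J|+1}\Big(\bigotimes_kg_{Jk}\Big)\mathcal W,\qquad g_{Jk}=I-\frac1r\sum_{j\in J}(I-p_{jk}).$$

Fix $j\in J$ and a mode $k$. Write $w=w_k(1,j)$ and $g=I-(I-p_{jk})/r$, and let $D$ be the $k$-th factor of $D_\lambda$. Since $I-p_{1k}\preceq2(I-p_{jk})+2wI$, we have

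$$D^2\preceq I+\tfrac1r(I-p_{jk})+\tfrac wrI\preceq(1+w/r)\,g^{-1}.$$

Also $0\preceq g_{Jk}\preceq g\preceq I$, so $\|Dg_{Jk}\|_\infty^2\le\|DgD\|_\infty\le1+w/r$. A product operator increases the trace norm by at most the product of the operator norms of its factors. Therefore $\|D_\lambda\mathcal W\|_{\rm tr}\le2^re^{4r^4}\|\mathcal W\|_{\rm tr}$.

Let $M=48r^5$. Then $\sum_{m>M}\|\mathcal W_m\|_{\rm tr}\le6r\,2^re^{-4r^4}\|\mathcal W\|_{\rm tr}\le\frac12\|\mathcal W\|_{\rm tr}$, and so

$$\|\mathcal W\|_{\rm tr}\le2\sum_{m\le M}\|\mathcal W_m\|_{\rm tr}. \tag{8}$$

**Isolating the Influential Modes** Rescale the terms so that $\mathcal W=\sum_jc_j\bigotimes_k(x_k+v_{jk})$ with $v_{jk}\perp x_k$. Let $G_k$ be the $r\times r$ Gram matrix of $(v_{jk})_j$, and write $G_\Lambda=\sum_{k\in\Lambda}G_k$. With $\delta=1/(4M^2)$, define

$$\Lambda_0=[K],\qquad\Lambda_{t+1}=\{k\in\Lambda_t:G_k\preceq\delta G_{\Lambda_t}\},\qquad B=\Lambda_M,\qquad A=[K]\setminus B.$$

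The leverage scores $\operatorname{tr}(G_{\Lambda_t}^+G_k)$ of the modes $k\in\Lambda_t$ sum to at most $r$, where $^+$ is the pseudoinverse. Each removed mode has score above $\delta$. Thus $|A|\le Mr/\delta=4rM^3$.

A set $J$ of fewer than $M$ modes misses some layer $\Lambda_t\setminus\Lambda_{t+1}$ with $t<M$. For this $t$ we have $G_{J\cap\Lambda_t}\preceq M\delta G_{\Lambda_t}\preceq\frac12G_{\Lambda_t}$. Consequently

$$G_k\preceq2\delta\sum_{l\notin J}G_l\qquad\text{whenever }k\in B\text{ and }|J|<M. \tag{9}$$

Call $\mu\in\mathbb N^K$ *admissible* if $\mu_k\le1$ for all $k\in A$. With $\odot$ denoting the entrywise product and $\mu!=\prod_k\mu_k!$, put

$$Q(\mu)=\frac1{\mu!}\Big\|\sum_jc_j\bigotimes_kv_{jk}^{\otimes\mu_k}\Big\|_{\sf F}^2=\frac1{\mu!}\,c^*\Big(\bigodot_kG_k^{\odot\mu_k}\Big)c.$$

For $m\le M$, let $E_m$ be the sum of $Q(\mu)$ over admissible $\mu$ with $\sum_k\mu_k=m$. The indices $\mu\in\{0,1\}^K$ contribute exactly $\|\mathcal W_m\|_{\sf F}^2$. Every other admissible $\mu$ has $\mu_k\ge2$ for some $k\in B$. By (9) and the Schur product theorem,

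$$Q(\mu)\le2\delta\sum_{l\notin\operatorname{supp}\mu}Q(\mu-e_k+e_l).$$

Each index on the right is admissible. It arises from at most $m^2$ pairs $(k,l)$, because both $k$ and $l$ lie in its support. So $E_m\le\|\mathcal W_m\|_{\sf F}^2+2\delta m^2E_m$, which gives

$$E_m\le2\|\mathcal W\|_{\sf F}^2. \tag{10}$$

**Reducing the Order** Let $\mathcal W_{a,n}$ be the component of $\mathcal W$ with weight $a$ on $A$ and weight $n$ on $B$, where $a+n\le M$. Let $\mathcal V_{j,a}$ be the weight-$a$ component of $\bigotimes_{k\in A}(x_k+v_{jk})$, and let $v_j=\bigoplus_{k\in B}v_{jk}$. Define

$$\mathcal T_{a,n}=\sum_jc_j\,\mathcal V_{j,a}\otimes v_j^{\otimes n}.$$

This tensor has order $|A|+n\le4rM^3+M$. Each of its unfoldings has rank at most $r(a+1)$, since the weight $a$ can be divided between the two sides in $a+1$ ways. By the multinomial theorem and (10), $\|\mathcal T_{a,n}\|_{\sf F}^2\le n!\,E_{a+n}\le2\,n!\,\|\mathcal W\|_{\sf F}^2$. Theorem 1 now gives

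$$\|\mathcal T_{a,n}\|_{\rm tr}\le r^{O(\log r)}\sqrt{n!}\,\|\mathcal W\|_{\sf F}. \tag{11}$$

It remains to compare $\mathcal W_{a,n}$ with $\mathcal T_{a,n}$. For $n=0$ their trace norms agree. Let $n\ge1$ and $\|\mathcal Z\|_{\rm sp}\le1$. For a tensor $\mathcal Y$ on $A$ and a vector $v\in\bigoplus_{k\in B}x_k^\perp$, consider the coefficient of $z^n$ in

$$\Big\langle\mathcal Z,\ \mathcal Y\otimes\bigotimes_{k\in B}(x_k+zv_k)\Big\rangle.$$

It equals $\langle\mathcal Z',\mathcal Y\otimes v^{\otimes n}\rangle$ for a tensor $\mathcal Z'$ that is symmetric in its last $n$ modes. By construction, $\langle\mathcal Z,\mathcal W_{a,n}\rangle=\langle\mathcal Z',\mathcal T_{a,n}\rangle$.

If $\mathcal Y$ is a unit rank-one tensor and $\|v\|=1$, the displayed polynomial has modulus at most $e^{|z|^2/2}$. Cauchy's estimate on $|z|=\sqrt n$ and Banach's theorem give $\|\mathcal Z'\|_{\rm sp}\le(e/n)^{n/2}$. Hence $\|\mathcal W_{a,n}\|_{\rm tr}\le(e/n)^{n/2}\|\mathcal T_{a,n}\|_{\rm tr}$.

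Since $n!\le e\sqrt n\,(n/e)^n$, (11) yields $\|\mathcal W_{a,n}\|_{\rm tr}\le r^{O(\log r)}\|\mathcal W\|_{\sf F}$. There are at most $(M+1)^2$ pairs $(a,n)$, so (8) proves Theorem 2. ∎

## 5 Matching Lower Bounds

We prove Theorem 3. The upper bounds follow from Theorem 1 and (2).

**The Logarithm Is Necessary** We use the determinant tensor, whose trace norm was studied in [16]:

$$\mathcal D=\sum_{\pi}\operatorname{sgn}(\pi)\,e_{\pi(1)}\otimes\cdots\otimes e_{\pi(k)},$$

where $\pi$ ranges over the permutations of $[k]$. It has $\|\mathcal D\|_{\sf F}^2=k!$, and its unfoldings have rank $\binom k{|S|}\le2^k$. The tensor $\mathcal D\boxtimes\mathcal D$ is symmetric, and its pairing with $X^{\otimes k}$ has modulus $k!\,|\det X|$ for any $k\times k$ matrix $X$. By identity (13) of the appendix and Banach's theorem,

$$\nu(\mathcal D)^2=\|\mathcal D\boxtimes\mathcal D\|_{\rm sp}=k!\max_{\|X\|_2=1}|\det X|=k!\,k^{-k/2}.$$

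Let $\mathcal W=\mathcal D^{\boxtimes m}$. Its unfoldings have rank at most $2^{km}$, and Lemma 4 gives $\|\mathcal W\|_{\rm sp}\le\nu(\mathcal D)^m$. Therefore

$$\frac{\|\mathcal W\|_{\rm tr}}{\|\mathcal W\|_{\sf F}}\ge\frac{\|\mathcal W\|_{\sf F}}{\|\mathcal W\|_{\rm sp}}\ge k^{km/4}.$$

Take $h=\lfloor\log_2R\rfloor$, $k=\min(K,h)$ and $m=\lfloor h/k\rfloor$, and add $K-k$ modes of dimension one. Since $km\ge h/2$, over either field

$$\log_2\Gamma_{\mathbb F}(K,R)\ge\tfrac18\,h\log_2\min(K,h). \tag{12}$$

This proves the complex statement.

**The Real Factor Is Necessary** The tensor $\operatorname{Re}\,(e_1+ie_2)^{\otimes K}$ has unfolding ranks at most $2$ and squared Frobenius norm $2^{K-1}$. Its pairing with a real unit rank-one tensor is the real part of a product of unit complex numbers, so its real spectral norm is at most $1$. Thus $\log_2\Gamma_{\mathbb R}(K,R)\ge(K-1)/2$. Combining this with (12) and the inequality $h\log_2K\le h\log_2\min(K,h)+K$ proves the real statement. ∎

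## 6 Consequences for Low-Rank Tensor Learning

In this section all tensors and norms are real, as in [1], and $K\ge2$. Put

$$\kappa=2^{K/2}\,r^{\lceil\log_2K\rceil}.$$

Let $\mathcal W^\star$ be any tensor of border rank at most $r$. By Theorem 1 and (2), $\|\mathcal W^\star\|_{\rm tr}\le\kappa\|\mathcal W^\star\|_{\sf F}$. The three arguments below are standard. What is new is that they apply with this $\kappa$, with no orthogonality or conditioning assumption on $\mathcal W^\star$.

**Approximate Conditional Gradient** Let $\ell$ be convex with $\beta$-Lipschitz gradient, and suppose $\|\mathcal W^\star\|_{\sf F}\le\rho$. Suppose an oracle, given $\mathcal G_t=\nabla\ell(\mathcal W_t)$, returns a unit rank-one tensor $\mathcal Z_t$ with $\langle\mathcal G_t,\mathcal Z_t\rangle\le-\alpha\|\mathcal G_t\|_{\rm sp}$. The oracle used in [1] has $\alpha=\prod_{k\le K-2}I_k^{-1/2}$ when $I_1\le\cdots\le I_K$. Run their update with a fixed scale:

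$$\mathcal W_0=0,\qquad\mathcal W_{t+1}=(1-\eta_t)\mathcal W_t+\eta_ts\mathcal Z_t,\qquad\eta_t=\frac2{t+2},\quad s=\frac{\kappa\rho}\alpha.$$

Then $\mathcal W_t$ has rank at most $t$, and for $t\ge1$,

$$\ell(\mathcal W_t)\le\ell(\mathcal W^\star)+\frac{8\beta\kappa^2\rho^2}{\alpha^2(t+1)}.$$

Indeed, $\langle\mathcal G_t,s\mathcal Z_t\rangle\le\langle\mathcal G_t,\mathcal W^\star\rangle$ and $\|\mathcal W_t\|_{\sf F}\le s$. So the gap $h_t=\ell(\mathcal W_t)-\ell(\mathcal W^\star)$ satisfies $h_{t+1}\le(1-\eta_t)h_t+2\beta\eta_t^2s^2$. Multiplying by $(t+1)(t+2)$ and summing gives the bound.

**Denoising** Let $\mathcal Y=\mathcal W^\star+\mathcal E$, where $\mathcal E$ is arbitrary, and let $\lambda\ge\|\mathcal E\|_{\rm sp}$. The minimizer $\hat{\mathcal W}$ of $\frac12\|\mathcal Y-\mathcal W\|_{\sf F}^2+\lambda\|\mathcal W\|_{\rm tr}$ satisfies $\mathcal Y-\hat{\mathcal W}=\lambda\mathcal G$, with $\|\mathcal G\|_{\rm sp}\le1$ and $\langle\mathcal G,\hat{\mathcal W}\rangle=\|\hat{\mathcal W}\|_{\rm tr}$. Hence

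$$\|\hat{\mathcal W}-\mathcal W^\star\|_{\sf F}^2=\langle\mathcal E-\lambda\mathcal G,\hat{\mathcal W}-\mathcal W^\star\rangle\le2\lambda\|\mathcal W^\star\|_{\rm tr}\le2\lambda\kappa\|\mathcal W^\star\|_{\sf F}.$$

**Gaussian Measurements** Let $\hat{\mathcal W}$ have least trace norm among the tensors that agree with $\mathcal W^\star$ on $N$ independent standard Gaussian measurements. Then $\hat{\mathcal W}-\mathcal W^\star$ lies in the kernel of the measurements and in the trace norm ball of radius $2\|\mathcal W^\star\|_{\rm tr}$.

The intersection of this kernel with a bounded set of Gaussian width $w$ has expected diameter $O(w/\sqrt N)$ [19, Theorem 9.4.2]. The width of the unit trace norm ball is the expected spectral norm of a Gaussian tensor, which is $O(\sqrt{\log K\sum_kI_k})$ [18]. Therefore

$$N=O\Big(\epsilon^{-2}\,2^K\,r^{2\lceil\log_2K\rceil}\log K\sum_kI_k\Big)$$

measurements suffice for $\mathbb E\|\hat{\mathcal W}-\mathcal W^\star\|_{\sf F}\le\epsilon\|\mathcal W^\star\|_{\sf F}$. With (1), the same argument gives $r^{K-1}$ in place of $2^Kr^{2\lceil\log_2K\rceil}$.

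## Appendix: Proof of Lemma 4

All families here have order $b$. Write $\mathbf X\boxtimes\mathbf Y=(\mathcal X_s\boxtimes\mathcal Y_t)_{s,t}$, write $\mathbf T^m$ for the $m$-th Kronecker power, and put $\widehat{\mathbf T}=\mathbf T*\overline{\mathbf T}$. Reordering the Kronecker factors within each mode changes none of our norms, and we do so freely.

**Basic Inequalities** View $x_k\in H_k\otimes H_k'$ as a matrix, and suppose $x_k=a_ky_k$. By Cauchy–Schwarz,

$$\Big|\Big\langle\bigotimes_kx_k,\mathbf X*\mathbf Y\Big\rangle\Big|\le\Big\|\Big(\bigotimes_ka_k^*\Big)\mathbf X\Big\|_{\sf F}\Big\|\Big(\bigotimes_k\overline{y_k}\Big)\mathbf Y\Big\|_{\sf F}. \tag{CS}$$

If $\|x_k\|_2=1$, its singular value decomposition gives such factors with $\|a_k\|_4=\|y_k\|_4=1$. Also $\langle\bigotimes_ka_k^*a_k,\widehat{\mathbf T}\rangle=\|(\bigotimes_ka_k)\mathbf T\|_{\sf F}^2$. Hence

$$\|\mathbf X*\mathbf Y\|_{\rm sp}\le\nu(\mathbf X)\nu(\mathbf Y),\qquad\|\widehat{\mathbf T}\|_{\rm sp}=\nu(\mathbf T)^2. \tag{13}$$

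By the identity in (13), the numbers $\nu(\mathbf T^2)$, $\nu(\mathbf T\boxtimes\overline{\mathbf T})$ and $\nu(\widehat{\mathbf T})$ all equal $\|\widehat{\mathbf T}\boxtimes\widehat{\mathbf T}\|_{\rm sp}^{1/2}$. Moreover,

$$\widehat{\mathbf X\boxtimes\mathbf Y}=\widehat{\mathbf X}\boxtimes\widehat{\mathbf Y},\qquad\widehat{\mathbf X*\mathbf Y}=(\mathbf X\boxtimes\overline{\mathbf X})*(\mathbf Y\boxtimes\overline{\mathbf Y}).$$

So (13) gives

$$\max\{\nu(\mathbf X\boxtimes\mathbf Y)^2,\ \nu(\mathbf X*\mathbf Y)^2\}\le\nu(\mathbf X^2)\,\nu(\mathbf Y^2). \tag{14}$$

Since $\nu$ is supermultiplicative and at most the Frobenius norm, we may define

$$\gamma(\mathbf T)=\lim_m\nu(\mathbf T^m)^{1/m}=\sup_m\nu(\mathbf T^m)^{1/m}.$$

By (14), it suffices to prove $\gamma\le\nu$.

Applying the facts above to powers gives $\gamma(\mathbf X\boxtimes\mathbf Y)\le\gamma(\mathbf X)\gamma(\mathbf Y)$ and $\gamma(\widehat{\mathbf T})=\gamma(\mathbf T)^2$. Expanding $(\mathbf X+\mathbf Y)^m$ then shows that $\gamma$ is a norm. It is therefore differentiable on a dense set. By continuity and scaling, we may assume that $\gamma$ is differentiable at $\mathbf T$ and that $\gamma(\mathbf T)=1$. We must show $\nu(\mathbf T)\ge1$.

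**Maximizers for Large Powers** For $P\succ0$ on $H_k$, put $\phi_k(P)=\gamma(\mathbf T\times_kP^{1/2})^2$, where $\times_k$ applies a matrix to mode $k$. Differentiability gives a Hermitian matrix $\sigma_k$ with

$$\phi_k(I+G)=1+\operatorname{tr}(\sigma_kG)+o(\|G\|_2)$$

for Hermitian $G$. Since $\phi_k(tI)=t$, we have $\operatorname{tr}\sigma_k=1$. Since $\phi_k(P)\le1$ for $P\preceq I$, we have $\sigma_k\succeq0$.

Let $v_m=\|\widehat{\mathbf T}^m\|_{\rm sp}=\nu(\mathbf T^m)^2$, so that $v_m^{1/m}\to1$. Choose unit vectors $x_k\in H_k^{\otimes m}\otimes H_k^{\otimes m}$ with $\langle\bigotimes_kx_k,\widehat{\mathbf T}^m\rangle=v_m$. By optimality, contracting $\widehat{\mathbf T}^m$ against all $x_j$ with $j\ne k$ gives $v_mx_k$.

Let $\rho_k=x_kx_k^*$, a positive semidefinite matrix of trace one on the first $m$ factors. For $g=\bigotimes_{i=1}^mP_i^{1/2}$, (13) gives

$$v_m\|gx_k\|_2\le\|(\mathbf T^m\times_kg)*\overline{\mathbf T}^m\|_{\rm sp}\le\prod_i\gamma(\mathbf T\times_kP_i^{1/2}).$$

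In other words,

$$\operatorname{tr}\Big(\rho_k\bigotimes_iP_i\Big)\le v_m^{-2}\prod_i\phi_k(P_i). \tag{15}$$

**Small Random Marginals** Fix $\epsilon>0$ and let $\tau_k=\sigma_k+\epsilon I$. For $A\subseteq[m]$, let $\rho_{k,A}$ be the partial trace of $\rho_k$ onto the factors in $A$. Put

$$\chi_k(A)=\operatorname{tr}\Big[\big(\rho_{k,A}\,(\tau_k^{-1/2})^{\otimes A}\big)^2\Big]\ge0.$$

Let $A$ contain each index independently with probability $p$. We claim that there is $p>0$, independent of $m$, such that for all $k$,

$$\mathbb E\,\chi_k(A)\le v_m^{-2}e^{\epsilon pm}. \tag{16}$$

To prove this, drop the index $k$. Let $J=(\tau^{-1/2}\otimes\tau^{-1/2})\,\mathrm{Swap}$, a Hermitian operator on $H\otimes H$. It satisfies $\operatorname{tr}[J(X\otimes Y)]=\operatorname{tr}(X\tau^{-1/2}Y\tau^{-1/2})$. Thus

$$\mathbb E\,\chi(A)=\operatorname{tr}\big[(\rho\otimes\rho)\,((1-p)I+pJ)^{\otimes m}\big].$$

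Choose finitely many matrices $F_e\succeq0$ that sum to $I$ and span the Hermitian matrices on $H$. Write $J-I=\sum_eF_e\otimes G_e$ with $G_e$ Hermitian. Then

$$(1-p)I+pJ=\sum_eF_e\otimes(I+pG_e),$$

and $I+pG_e\succ0$ for small $p$. Expand the tensor power and apply (15) to the second copy of $\rho$. The factors coming from the first copy are nonnegative, so

$$\mathbb E\,\chi(A)\le v_m^{-2}\operatorname{tr}(\rho\,N_p^{\otimes m}),\qquad N_p=\sum_e\phi(I+pG_e)F_e\succeq0.$$

As $p\to0$,

$$N_p=I+p\sum_e\operatorname{tr}(\sigma G_e)F_e+o(p)=I+p(\tau^{-1/2}\sigma\tau^{-1/2}-I)+o(p).$$

Since $\sigma\preceq\tau$, we have $\|N_p\|_\infty\le e^{\epsilon p}$ for all small $p$. This proves (16).

**Conclusion** By Markov's inequality and the law of large numbers, for every large $m$ there is a set $A$ with $|A|\ge pm/2$ and $\chi_k(A)\le4b\,v_m^{-2}e^{\epsilon pm}$ for all $k$. Write

$$\widehat{\mathbf T}^m=\mathbf T^A*\mathbf Y,\qquad\mathbf Y=\overline{\mathbf T}^A\boxtimes\widehat{\mathbf T}^{[m]\setminus A}.$$

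Here $\nu(\mathbf Y)\le\gamma(\mathbf Y)\le1$.

Reshape $x_k$ into a matrix whose rows are indexed by the factors of $\mathbf T^A$, so that $x_kx_k^*=\rho_{k,A}$. Factor $x_k=(\tau_k^{1/4})^{\otimes A}y_k$. Then $\|y_k\|_4^4=\chi_k(A)$. With $c=\|(\bigotimes_k\tau_k^{1/4})\mathbf T\|_{\sf F}$, inequality (CS) gives

$$v_m\le c^{|A|}\prod_k\chi_k(A)^{1/4}\le c^{|A|}\big(4b\,v_m^{-2}e^{2\epsilon|A|}\big)^{b/4}.$$

Take $|A|$-th roots and let $m\to\infty$. We obtain

$$1\le c\,e^{\epsilon b/2}\le\nu(\mathbf T)\,e^{\epsilon b/2}\prod_k(1+\epsilon\dim H_k)^{1/4}.$$

Letting $\epsilon\to0$ gives $\nu(\mathbf T)\ge1$. ∎

## References

[1] Y. Yu, H. Cheng, and X. Zhang. Approximate low-rank tensor learning, 2014.

[2] T. G. Kolda and B. W. Bader. Tensor decompositions and applications. *SIAM Review*, 51:455–500, 2009.

[3] J. Liu, P. Musialski, P. Wonka, and J. Ye. Tensor completion for estimating missing values in visual data. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 35(1):208–220, 2013.

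[4] S. Gandy, B. Recht, and I. Yamada. Tensor completion and low-n-rank tensor recovery via convex optimization. *Inverse Problems*, 27, 2011.

[5] C. Mu, B. Huang, J. Wright, and D. Goldfarb. Square deal: Lower bounds and improved relaxations for tensor recovery. In *ICML*, 2014.

[6] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 12(6):805–849, 2012.

[7] M. Yuan and C.-H. Zhang. On tensor completion via nuclear norm minimization. arXiv:1405.1773.

[8] V. de Silva and L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM Journal on Matrix Analysis and Applications*, 30(3):1084–1127, 2008.

[9] S. Hu. Relations of the nuclear norms of a tensor and its matrix flattenings. arXiv:1412.2443.

[10] S. Friedland and L.-H. Lim. Nuclear norm of higher-order tensors. arXiv:1410.6072.

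[11] Z. Li, Y. Nakatsukasa, T. Soma, and A. Uschmajew. On orthogonal tensors and best rank-one approximation ratio. arXiv:1707.02569.

[12] H. Eisenmann and A. Uschmajew. Maximum relative distance between real rank-two and rank-one tensors. arXiv:2111.12611.

[13] M. Wang, K. Dao Duc, J. Fischer, and Y. S. Song. Operator norm inequalities between tensor unfoldings on the partition lattice. *Linear Algebra and its Applications*, 520:44–66, 2017.

[14] Exact multiplicativity under conjugate pairing: QMA(k) parallel repetition, channel norms, and entanglement. arXiv:2612.47141.

[15] J. Kiefer. Optimum designs in regression problems, II. *Annals of Mathematical Statistics*, 32:298–325, 1961.

[16] H. Derksen. On the nuclear norm and the singular value decomposition of tensors. arXiv:1308.3860.

[17] S. Banach. Über homogene Polynome in $(L^2)$. *Studia Mathematica*, 7:36–44, 1938.

[18] R. Tomioka and T. Suzuki. Spectral norm of random tensors. arXiv:1407.1870.

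[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
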